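# One Multi-Rotor Controller for All Passive Payloads of Bounded Mass and Size: Point-to-Point Flight Is Possible with Bounded Torque but Not with Bounded Torque Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one controller can fly an underactuated multi-rotor UAV with every passive payload of bounded mass and size, whether bolted, hung, flexible, liquid or loose. Such a controller is constructed for exact airframe measurements and ideal actuators. It uses no payload model, no payload sensor and no inertia matrix. For smooth references that avoid free fall, and from every initial state, the position error is bounded, the attitude error tends to zero and the thrust stays positive. Bounded torque disturbances are allowed, as are bounded Lipschitz forces with a small vertical part. Under a constant horizontal force, the mass error is $O(t^{-2})$ and the velocity of the center of gravity converges to its reference. For maneuvers that settle, the torque is then bounded independently of the payload's stiffness, damping and number of modes. Two converse theorems are also proved. No causal controller holds position and levels the attitude with bounded torque rate for all passive payloads. Moreover, every smooth time-invariant controller with an exponentially stable hover is destabilized by an arbitrarily small sloshing mass.

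## I. INTRODUCTION

A transport UAV carries a different load on each flight, and its operator would like to use one controller for all of them. For rigid loads, this has been approached through PID stability margins [3], least-squares identification [4] and adaptive energy shaping [5]. Shi, Li and Dong [1] combine mass-inertia estimation with the robust integral of the sign of the error (RISE) [2]. They pursue two goals: no retuning between loads, and inputs that do not change rapidly.

Real loads also swing, flex, slosh and shift. The usual remedy is to model the load. Local exponential stability is proved in [6] for an off-center slung load. Swing is damped without load parameters in [7], using a pendulum model, and variable-inertia loads are treated hydrostatically in [8]. Stability and passivity in contact are studied in [9]–[12].

Two difficulties remain when no load model is available. First, the force and torque of a moving load depend on the closed loop, so they cannot be assumed bounded in advance. Second, thrust turns with the airframe and can feed energy into internal motion, as is known for flexible and liquid-filled rockets [13], [14]. Neither effect appears in the model of [1], which fixes the center of gravity (CoG) and treats the force vector as a free input. To our knowledge, no published controller covers all passive loads and all ways of mounting them.

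This article shows that, for passive loads, the first goal of [1] can be met, but not together with a bounded torque rate. The contributions are as follows.

1) A finite-dimensional adaptive controller is given for all passive loads within known bounds on mass and size (Theorem 1). It assumes exact measurements, ideal actuators, and the references and disturbances of Assumptions 2 and 3. The position error is bounded and the attitude error converges. In steady horizontal wind, the CoG tracks exactly up to a constant, provided its offset from the airframe has a time average. In such wind, the torque is bounded for maneuvers that settle.

2) A bounded torque rate is shown to be unattainable, already in hover (Theorem 2). This covers every causal controller, including RISE and adaptive designs. The load that proves it is a lossless mechanism with arbitrarily little initial energy.

3) For smooth time-invariant controllers with exponentially stable hover, a small mass on a spring is enough to cause instability (Theorem 3).

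Several ingredients are classical. The reference angular velocity follows Slotine and Li [16], and the shrinking boundary layer is standard. The gain law is related to funnel and barrier-function control [17], [18]; see [19] for a directly actuated water tank. Here the barrier acts on the integral of the error. The estimator uses modulating functions [20] and a complementary filter. Testing a loop with a resonator follows Colgate and Hogan [15]. The main new step is a momentum estimate that replaces any bound on the load torque.

Section II gives the model, Section III the controller and Section IV the estimator. Section V contains the proofs, Section VI gives examples, and Section VII concludes.

## II. DYNAMIC MODEL

All vectors are expressed in the inertial frame, whose vertical unit vector is $\mathbf e_3$. The airframe is a rigid body with attitude $R$ and angular velocity $\Omega$. Its origin $x$ lies on the thrust axis $n=R\mathbf e_3$. The rotors produce a force $T=fn$ and a torque $\tau$. A disturbance force $\Delta_1$ acts at $x$, and a disturbance torque $\Delta_2$ acts on the airframe. Units are normalized, and the flight starts at $t=1$.

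**Assumption 1 (passive payload).** The airframe and payload have constant total mass $M\in[M_-,M_+]$, all of which stays within distance $\bar r$ of $x$. The positive constants $M_\pm$ and $\bar r$ are known. The only external loads are gravity and those listed above. The internally stored energy is nonnegative, and there is no other internal source of energy.

Let $X$ be the CoG of the whole system and put $r=x-X$. Let $H$ be the angular momentum about $X$. Let $E$ be the kinetic energy relative to $X$ plus the stored energy, and let $\mathcal D\ge0$ be the energy dissipated since $t=1$.

**Property 1.** With $P=T+\Delta_1$, the balance laws are

$$M\ddot X=P-Mg\mathbf e_3,\tag{1}$$

$$\dot H=\tau+\Delta_2+r\times P,\tag{2}$$

$$\tfrac{d}{dt}(E+\mathcal D)=P\cdot\dot r+(\tau+\Delta_2)\cdot\Omega .\tag{3}$$

The size bound and the Cauchy–Schwarz inequality give

$$|r|\le\bar r,\qquad |H|^2\le 2M_+\bar r^2E.\tag{4}$$

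Theorem 1 uses nothing about the load except (1)–(4), so the mounting and the number of degrees of freedom are arbitrary. The functions $x$ and $R$ need only be locally Lipschitz, which permits internal impacts. Motions are assumed to continue as long as the energy and the controller states stay bounded. This is automatic for smooth finite-dimensional loads with compact potential sublevel sets. Uniqueness is not needed.

**Assumption 2.** The reference position $x_d$ has bounded continuous derivatives of orders 2, 3 and 4. The reference yaw $\psi_d$ has bounded continuous derivatives of orders 1 and 2. Constants $a,\bar a>0$ are known such that $|\ddot x_d|\le\bar a$ and $g+\ddot x_{d,3}\ge4a$.

**Assumption 3.** The torque $\Delta_2$ is measurable and bounded, with unknown bound. The wind acceleration $w=\Delta_1/M$ is Lipschitz and satisfies $|w|\le\bar w$, where $\bar w$ is known but arbitrary. Its vertical part satisfies $|w_3|\le w_*$, with $w_*>0$ given in (14).

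## III. CONTROL DESIGN

The controller measures only $x$, $R$ and $\Omega$, and has a cascade structure. Its outer loop acts on an estimate of $X$, because (1) does not involve the internal motion.

Write $\theta=1/M$. Section IV supplies estimates $\hat\theta\in[1/(2M_+),\,2/M_-]$, $\hat X$ and $\hat w$, together with the derivatives needed below. They satisfy

$$\ddot{\hat X}=\hat\theta T-g\mathbf e_3+\hat w.\tag{5}$$

### A. Outer-Loop Controller

Let $\chi:\mathbb R^3\to\mathbb R^3$ be smooth and bounded, with bounded first and second derivatives. Its third component is at most $a$ in magnitude. It equals the identity on the box $\mathcal B=[-W,W]^2\times[-a/2,a/2]$, where $W$ is chosen in Section IV. With $\tanh$ acting componentwise, define

$$
\begin{aligned}
z&=\hat X-x_d, & u&=-a(\tanh z+\tanh\dot z),\\
a_d&=\ddot x_d+g\mathbf e_3+u-\chi(\hat w), & f&=|a_d|/\hat\theta .
\end{aligned}\tag{6}
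$$

Put $n_d=a_d/|a_d|$ and $T_d=fn_d$. Since $a_{d,3}\ge a$,

$$f_-\le T_{d,3}\le f\le f_+,\tag{7}$$

where $f_-=aM_-/2$ and $f_+=2M_+(\bar a+g+4a+\sup|\chi|)$. Equations (5) and (6) give

$$\ddot z=u+p,\qquad p=|a_d|(n-n_d)+\hat w-\chi(\hat w).\tag{8}$$

As in [1], the desired attitude $R_d$ has third column $n_d$ and first column along $(-\sin\psi_d,\cos\psi_d,0)\times n_d$. It is a smooth function of $(a_d,\psi_d)$, with bounded derivatives on the relevant range. Its angular velocity $\Omega_d$ can be computed from (8) without differentiating a measurement.

### B. Inner-Loop Controller

Let $q=(q_0,q_v)$ be a continuous unit-quaternion lift of $R_d^TR$. For any gains $\lambda,\kappa_0>0$, define

$$\Omega_r=\Omega_d-\lambda R_dq_v,\qquad \sigma=\Omega-\Omega_r,\tag{9}$$

$$\tau=-\frac{\kappa^4\sigma}{\kappa^2|\sigma|+e^{-t}},\qquad \dot\kappa=\kappa^2|\sigma|,\qquad\kappa(1)=\kappa_0.\tag{10}$$

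The torque is a continuous function of time and state, and

$$|\tau|\le\kappa^2,\qquad \tau\cdot\sigma\le-\dot\kappa+e^{-t}.\tag{11}$$

It acts like dry friction whose level grows as the square of the energy already absorbed.

## IV. PARAMETER ESTIMATION

Recorded signals are set to zero on $[0,1)$. For a polynomial $k$ and a signal $y$, put

$$k[y](t)=\int_0^1k(\xi)\,y(t\xi)\,d\xi .$$

This is computed from finitely many integrals $\int_0^t s^iy(s)\,ds$. Norms of polynomials are taken on $[0,1]$.

**Property 2.** If $k(1)=0$, then $\frac d{dt}k[y]=-t^{-1}(\xi k)'[y]$. Hence, if $k$ has a zero of order $i$ at 1 and $y$ is bounded, the $i$th derivative of $k[y]$ is $O(t^{-i})$. If $y$ is bounded and $t^{-1}\int_0^ty\to y_*$, then $k[y]\to y_*\int_0^1k$, by integration by parts and dominated convergence.

### A. Estimation of Mass

Let $\varphi(\xi)=60\,\xi^2(1-\xi)^3$, so that $\int_0^1\varphi=1$. Define

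$$\hat\theta=\chi_1\!\left(\frac{g+t^{-2}\varphi''[x_3]}{\chi_2(\varphi[T_3])}\right).\tag{12}$$

Here $\chi_1$ and $\chi_2$ are smooth scalar saturations with Lipschitz constant 1. The first is the identity on $[1/M_+,1/M_-]$ and takes values in $[1/(2M_+),2/M_-]$. The second is the identity on $[f_-/2,f_+]$ and is at least $f_-/4$.

### B. Estimation of the CoG and Wind

Let $K$ be $(1-\xi)^2$ times a quadratic, chosen so that $\int_0^1K\xi^i\,d\xi=1$ for $i=0,1,2$. It exists because the associated Gram matrix is nonsingular. The operator $K[\cdot]$ reproduces quadratic functions. Let

$$\mathcal L(s)=\frac{1+6\ell s+15\ell^2s^2}{(1+\ell s)^6}$$

be a filter started from rest. Its relative degree is four, and $1-\mathcal L$ has a triple zero at $s=0$. Define

$$
\begin{aligned}
&\ddot Y=\hat\theta T-g\mathbf e_3,\qquad Y(1)=x(1),\quad\dot Y(1)=0,\\
&y=x-Y,\qquad v=y+\operatorname{sat}_\rho(K[y]-y),\\
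&\hat X=Y+\mathcal Lv,\qquad \hat w=s^2\mathcal Lv,
\end{aligned}\tag{13}
$$

where $\operatorname{sat}_\rho$ is the projection onto the ball of radius $\rho$. Then (5) holds. The growing window in $K[y]$ removes load oscillations, and the projection prevents drift in changing wind.

Let $c_1$ bound the $L^\infty$ gains of $\mathcal L$, $(\ell s)^2\mathcal L$ and $(1-\mathcal L)/(\ell s)^2$. It does not depend on $\ell$. First take $W=c_1\bar w+a/2$ and fix $\chi$, which determines $f_+$. Then, with $\Gamma=f_+/f_-$, choose

$$
\begin{gathered}
\rho>\bar r\left(1+\|K\|_1+\Gamma\|K\|_\infty\|\varphi''\|_1\right),\\
\ell^2>\frac{4c_1(\bar r+\rho)}{a},\qquad w_*=\frac{a}{4c_1(1+\Gamma)}.
\end{gathered}\tag{14}
$$

## V. STABILITY ANALYSIS

Assumptions 1–3 hold in Subsections A and B. There, constants $C$ and terms $O(\cdot)$ and $o(1)$ depend only on the design constants, the reference, the disturbance bounds, and a bound on

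$$|x(1)|+|\dot X(1)|+E(1).\tag{15}$$

All estimates hold on the interval of existence, which Theorem 1 shows to be $[1,\infty)$.

### A. Inner-Loop Analysis

**Lemma 1.** We have $\int|\sigma|\le1/\kappa_0$ and $\lambda\int|q_v|\le2\pi+1/\kappa_0$. Consequently $\Omega-\Omega_d$, $\dot q$, $n-n_d$ and $T-T_d$ have $L^1$ norms at most $C$.

*Proof.* By (10), $\int_1^t|\sigma|=1/\kappa_0-1/\kappa(t)$.

The spherical distance $\phi=\arccos q_0\in[0,\pi]$ is locally Lipschitz, and $|q_v|=\sin\phi$. The kinematics give $\dot q_0=-\frac12R_dq_v\cdot(\sigma-\lambda R_dq_v)$. Therefore

$$2\dot\phi\le|\sigma|-\lambda|q_v|$$

where $0<\phi<\pi$. On the remaining set, $q_v=0$ and $\dot\phi=0$ almost everywhere. Integration proves the second bound. The other claims follow from (7), from $2|\dot q|=|\Omega-\Omega_d|\le|\sigma|+\lambda|q_v|$, and from $|n-n_d|\le2|q_v|$. ∎

Lemma 1 does not prevent $\kappa$ from escaping in finite time. The next lemma excludes this. The reason is that a load in free flight can resist a large rotor torque only by taking up angular momentum, which (4) limits. Define

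$$A(t)=\int_1^t\left(|\dot f|+|\Omega_r|+|\dot\Omega_r|+|\dot\Delta_1|\right).$$

**Lemma 2.** $E(t)+\mathcal D(t)+\kappa(t)\le C(1+A(t))^2$.

*Proof.* Let $V=E+\mathcal D-P\cdot r-H\cdot\Omega_r$. By (2) and (3),

$$\dot V=(\tau+\Delta_2)\cdot\sigma-\dot P\cdot r-(r\times P)\cdot\Omega_r-H\cdot\dot\Omega_r.\tag{16}$$

No internal force or torque occurs in this identity. The signals $P$, $r$ and $\Delta_2$ are bounded. Also

$$|\dot P|\le|\dot f|+f_+(|\sigma|+|\Omega_r|)+|\dot\Delta_1|,\qquad|\Omega_r(t)|\le C+A(t).$$

Integrate (16) and use (4), (11) and Lemma 1. With $\bar E(t)=\sup_{[1,t]}E$, this gives

$$E(t)+\mathcal D(t)+\kappa(t)\le C(1+A(t))\bigl(1+\bar E(t)^{1/2}\bigr).$$

The right side is nondecreasing, so it also bounds $\bar E(t)$. Thus $\bar E^{1/2}\le C(1+A)$, and substitution proves the lemma. ∎

### B. Outer-Loop Analysis

Put $Q=X-Y$. For $t\ge1$,

$$y=Q+r,\qquad\ddot Q=w+(\theta-\hat\theta)T.\tag{17}$$

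**Lemma 3.** The signals $\dot{\hat\theta}$, $\hat w$, $\dot{\hat w}$ and $\ddot{\hat w}$ are bounded by $C$, and $\hat w\in\mathcal B$ for $t\ge C$. Moreover,

$$|\hat X-X|\le c_2+o(1),\qquad c_2=c_1\left(\bar r+\rho+\ell^2(\bar w+\Gamma w_*)\right).$$

*Proof.* Extend $X$ backward to $[0,1)$ by (1), with $T=0$ and $w=w(1)$. Then $r=x-X$ is bounded by $C$ on that interval.

Put $D=\varphi[T_3]$. Apply $\varphi[\cdot]$ to the third component of (1) and integrate by parts twice. This gives

$$g+t^{-2}\varphi''[x_3]=\theta D+\varphi[w_3]+t^{-2}\varphi''[r_3].\tag{18}$$

Property 2 now shows that $\dot{\hat\theta}$ is bounded. By (7) and Lemma 1, $f_--C/t\le D\le f_+$. Hence, for $t\ge C$,

$$\hat\theta=\chi_1\!\left(\theta+\frac{\varphi[w_3]+t^{-2}\varphi''[r_3]}{D}\right).\tag{19}$$

Since $\chi_1(\theta)=\theta$, it follows that $|\ddot Q-w|\le\Gamma w_*+o(1)$.

By (13) and (17), $|v-Q|\le\bar r+\rho$. Up to exponentially decaying transients,

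$$
\hat w=\mathcal L\ddot Q+s^2\mathcal L(v-Q),\qquad
\hat X-X=\mathcal L(v-Q)-\frac{1-\mathcal L}{s^2}\,\ddot Q.\tag{20}
$$

This proves the bound on $\hat X-X$. It also bounds $\hat w$ and its first two derivatives, because $s^4\mathcal L$ is stable and proper. Finally,

$$|\hat w_i|\le c_1\left(\sup|w_i|+\Gamma w_*\right)+c_1(\bar r+\rho)/\ell^2+o(1).$$

By (14), the constant part is less than $W$ for $i=1,2$, and less than $a/2$ for $i=3$. ∎

**Lemma 4.** Suppose that $w$ is constant and $w_3=0$. Then $\hat\theta-\theta$, $\dot{\hat\theta}$, $\hat w-w$, $\dot{\hat w}$ and $\ddot{\hat w}$ are $O(t^{-2})$, and $\dot{\hat X}-\dot X=O(1/t)$. If also $t^{-1}\int_1^tr\to r_*$, then $\hat X-X\to r_*$.

*Proof.* The claims on $\hat\theta$ follow from (19) and Property 2. In particular, $\zeta=t^2(\theta-\hat\theta)T$ satisfies

$$\ddot Q=w+\zeta/t^2,\qquad|\zeta|\le\Gamma\|\varphi''\|_1\bar r+o(1).$$

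Extend $Q$ backward to $[0,1)$ by this equation, with $\zeta=0$ there.

Expand $Q(t')-wt'^2/2$ to first order about $t'=t$. The remainder at $t'=t\xi$ is at most $\int_{t\xi}^t|\zeta(s)|\,ds/s$. Since $K[\cdot]$ reproduces quadratics, Fubini's theorem gives

$$|K[Q]-Q|\le\|K\|_\infty\,\frac1t\int_0^t|\zeta|.\tag{21}$$

Also $|K[y-Q]|\le\|K\|_1\bar r+o(1)$. By (14), $|K[y]-y|<\rho$ for $t\ge C$, and then $v=K[y]$. For such $t$,

$$\ddot v=w+t^{-2}K[\zeta]+\tfrac{d^2}{dt^2}K[y-Q]=w+O(t^{-2}).$$

Applying the stable filters $\mathcal L$, $s\mathcal L$ and $s^2\mathcal L$ to $\ddot v-w$ proves the claims on $\hat w$.

The function $\hat X-X$ is bounded, and its second derivative $\hat w-\ddot Q$ is $O(t^{-2})$. Taylor's formula on $[t/2,t]$ shows that its first derivative is $O(1/t)$.

If $r$ has mean $r_*$, then $\varphi''[r_3]\to0$, because $\int_0^1\varphi''=0$. Thus $\zeta\to0$ by (19). Property 2 and (21) give $v-Q\to r_*$. The last claim follows from (20), since $\mathcal L(0)=1$ and $(1-\mathcal L)/s^2$ vanishes at zero. ∎

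**Theorem 1.** Under Assumptions 1–3, the controller (6), (9), (10), (12), (13) has the following properties for every payload and every initial state.

(a) The motion exists for all time. The thrust lies in $[f_-,f_+]$ and has bounded rate. The attitude error $R_d^TR$ tends to $I$. The position error is bounded, with

$$\limsup_{t\to\infty}|x-x_d|\le\bar r+c_2 .$$

Moreover, $E=O(t^2)$ and $|\tau|=O(t^4)$.

(b) If $\Delta_1$ is constant and horizontal, then $1/\hat\theta-M=O(t^{-2})$ and $\dot X-\dot x_d\to0$. If in addition $r$ has a time average $r_*$, then $X+r_*-x_d\to0$. In particular, $x-x_d\to0$ whenever $r$ converges.

(c) Suppose that $\Delta_1$ is constant and horizontal, and that the maneuver *settles*, meaning $x_d^{(3)},x_d^{(4)},\dot\psi_d,\ddot\psi_d\in L^1$. Then $E$, $\mathcal D$, $\kappa$ and $\tau$ are bounded. The bounds depend on the payload only through (15).

*Proof.* By Lemmas 1 and 3, the signal $p$ in (8) has $L^1$ and $L^\infty$ norms at most $C$. For one component of (8), put $V_1=\frac12\dot z^2+a\ln\cosh z$. Then

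$$\dot V_1=-a\dot z\tanh\dot z+\dot zp\le\sqrt{2V_1}\,|p|,$$

so $|z|+|\dot z|\le C$.

On this compact set, $z\tanh z$ and $\ln\cosh z$ are comparable to $z^2$, and $\dot z\tanh\dot z$ is comparable to $\dot z^2$. For small $\delta>0$, the function $V_2=V_1+\delta z\dot z$ is therefore comparable to $z^2+\dot z^2$. Young's inequality gives

$$\dot V_2\le-V_2/C+C\sqrt{V_2}\,|p|.$$

Hence $\sqrt{V_2}$ is bounded by a decaying exponential plus the convolution of $|p|$ with one. It follows that $z$, $\dot z$, $\ddot z$ and $\dot u$ have $L^1$ and $L^\infty$ norms at most $C$.

With Lemma 3, this shows that $\dot a_d$, $\Omega_d$ and $\dot f$ are bounded. Now

$$\dot n-\dot n_d=(\Omega-\Omega_d)\times n+\Omega_d\times(n-n_d),$$

and $\hat w-\chi(\hat w)$ vanishes for $t\ge C$. Thus $\|\dot p\|_1\le C$ by Lemma 1. Differentiating (8) and (6) gives $\|z^{(3)}\|_1+\|\ddot u\|_1\le C$.

Since $\dot a_d$ and $\dot\psi_d$ are bounded, (6) and (9) imply

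$$|\dot f|+|\Omega_r|+|\dot\Omega_r|\le C\bigl(|\sigma|+|q_v|+|\dot{\hat\theta}|+|\dot a_d|+|\ddot a_d|+|\dot\psi_d|+|\ddot\psi_d|\bigr).$$

Consequently

$$A(t)\le C+C\int_1^t\bigl(|x_d^{(3)}|+|x_d^{(4)}|+|\dot\psi_d|+|\ddot\psi_d|+|\dot\Delta_1|+|\dot{\hat\theta}|+|\dot{\hat w}|+|\ddot{\hat w}|\bigr).\tag{22}$$

The integrand is bounded, so Lemma 2 gives $E+\kappa\le Ct^2$. The other controller states are bounded on bounded intervals. Hence the motion exists for all time, and $|\tau|\le Ct^4$ by (11).

The bound on $V_2$ now gives $z,\dot z\to0$. Since $\dot q$ and $q_v$ are integrable, $q_v\to0$. The identity

$$x-x_d=r+(X-\hat X)+z$$

and Lemma 3 complete (a). Lemma 4 gives (b).

Under the hypotheses of (c), Lemma 4 makes the integrand in (22) integrable. Thus $A\le C$, and (c) follows from Lemma 2 and (11). ∎

### C. Impossibility of a Bounded Torque Rate

Consider a flight without disturbances in which $x_d$ is eventually constant and $\psi_d=0$. Theorem 1 gives bounded $x$, bounded $\tau$ and $R\to I$ for every passive load. The torque rate, however, is not claimed to be bounded. The next theorem shows that no design can add this property.

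**Theorem 2.** Let the airframe have its CoG at $x$, and let $\Delta_1=\Delta_2=0$. Consider any causal controller, with any sensors, for which closed-loop motions exist. For every $E_0>0$ there is a lossless payload with initial energy $E_0$ for which at least one of the following fails:

$$x\text{ is bounded},\qquad R\to I,\qquad\tau\text{ is Lipschitz on }[1,\infty).\tag{23}$$

The mass and size of this payload can be prescribed.

*Proof.* The payload is a sphere of inertia $jI$ centered at $x$. A lossless mechanism with stored energy $U$ applies a torque $N$ to the airframe and $-N$ to the sphere. Write $-h$ for the angular momentum of the sphere. Write $\Pi=RJR^T\Omega$ for that of the airframe, whose inertia is $J$. With $S=U+|h|^2/(2j)$,

$$\dot\Pi=\tau+N,\qquad\dot h=N,\qquad\dot S=-N\cdot\Omega .$$

Here $r=0$, $H=\Pi-h$ and $E=S+\frac12\Omega\cdot\Pi$. Thus $\dot H=\tau$ and $\dot E=\tau\cdot\Omega$.

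The load is passive as long as $U\ge0$. It can leave the airframe free by taking $N=0$, or impose a chosen attitude motion by taking $N=\dot\Pi-\tau$. Start with $h=0$ and $U=E_0$, and put $h_0=\sqrt{jE_0}/3$.

Suppose that (23) holds for every passive behavior of this mechanism. We first show that if the airframe is left free forever, then $\Omega,\tau\to0$. Let $q$ now be the quaternion of $R$ with $q_0\ge0$. We have $q_v\to0$ and $2\dot q_v=(J^{-1}+o(1))\Pi$. On a window $[t,t+d]$ of fixed length, therefore,

$$\max\Bigl|\int_t^{\,\cdot}\Pi\Bigr|\le o(1)\,(1+\max|\Pi|).$$

Taylor's formula gives the interpolation inequality

$$\max|\Pi|+d\max|\dot\Pi|\le C\Bigl(d^{-1}\max\Bigl|\int_t^{\,\cdot}\Pi\Bigr|+d^2\sup|\dot\tau|\Bigr),$$

with an absolute constant $C$. Letting $t\to\infty$ and then $d\to0$ proves the claim.

The mechanism works in cycles, each starting with $|h|\le h_0$. It keeps an integer level $B$, initially 1. At level $B$ it uses a speed $\nu>0$ such that

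$$\|J\|\nu\le h_0,\qquad\|J\|\nu^2\le2^{-B}h_0^2/j,$$

and a small angle $\delta=\delta_B$. Below, $O(\cdot)$ refers to $\delta\to0$ with $B$ fixed.

*Step 1 (wait).* Leave the airframe free for at least one time unit, and until $\|R-I\|+|\Omega|+|\tau|\le\delta^2$. By the claim and causality, this step ends.

*Step 2 (tilt).* In time $d=4\delta/\nu$, bring the airframe to rest at tilt $\delta$, keeping $|\Omega|\le\nu$. Abort if $\tau$ changes by $Bd$. During this step $|\tau|=O(\delta)$, so $E$ and $H$ change by $O(\delta^2)$.

*Step 3 (hold).* Put $t_*=4\sqrt{B/(g\sin\delta)}$ and $\tau_*=h_0/t_*$. Then $\tau_*$ is of order $\sqrt\delta$, so initially $|\tau|<\tau_*$. Keep $\Omega=0$ until $|\tau|=\tau_*$, and abort if this lasts for time $t_*$. In this step $E$ is constant and $H$ changes by at most $h_0$.

Whatever the thrust, $x$ has acceleration $g\sin\delta$ in a fixed direction perpendicular to $n$. If the step is aborted, the second difference of that coordinate with spacing $t_*/2$ equals $4B$. Hence $\sup|x|\ge B$.

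*Step 4 (yield).* Let $b$ be the current direction of $\tau$. For time $\tau_*/(2B)$, turn the airframe about $b$ at a speed in $[0,\nu]$ that has mean $\nu/2$ and vanishes at both ends. Abort if $\tau$ changes by $\tau_*/2$. Throughout, $\tau\cdot b\ge\tau_*/2$, so $E$ does not decrease. The momentum $H$ changes by $O(\delta)$. A completed step increases $E$ by at least

$$\frac{\nu\tau_*^2}{8B}=\frac{\nu h_0^2g\sin\delta}{128B^2}.\tag{24}$$

After an abort, the mechanism passes directly to Step 5 and then raises $B$ by one.

*Step 5 (slow the sphere).* If $|h|>h_0$, wait with $N=0$ until $q_0\ge3/4$. Then apply

$$N=-\mu(q_0h+q_v\times h)$$

until $|h|=h_0$ or $q_0=1/2$. In the second case, repeat with $\mu$ halved.

During an attempt, $\frac d{dt}|h|\le-\mu|h|/2$ and $|\dot h|\le\mu|h|$. So the attempt ends, and the total variation of $h$ is at most twice its initial norm. Also $N\cdot\Omega=-2\mu h\cdot\dot q_v$. Integration by parts bounds the work done by $8\mu$ times that initial norm. Choose the first $\mu$ so that all attempts together cost at most $\delta^2$. There are finitely many attempts, since otherwise $R\not\to I$.

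Now fix $\delta_B$ small. Then $|H|\le3h_0$ in Steps 2–4, and hence $|h|\le4h_0$ at all times. A completed cycle increases $S$, because the gain (24) exceeds the losses $O(\delta^2)$. An unfinished or aborted cycle lowers $S$ by at most

$$\tfrac12\|J\|\nu^2+O(\delta^2)\le2^{-B}h_0^2/j.$$

There is at most one abort per level. Thus $S\ge E_0-h_0^2/j$ and $U\ge E_0-9h_0^2/j=0$ at all times, so the load is passive.

An abort at level $B$ shows that $\sup|x|\ge B$ or $\sup|\dot\tau|\ge B$. By (23), there are finitely many aborts. But then the tilt returns to a fixed $\delta_B>0$ at arbitrarily late times, which contradicts $R\to I$. ∎

### D. Instability of Smooth Time-Invariant Loops

The load in Theorem 2 reacts to the controller. Against smooth time-invariant controllers, the standard mass-spring model of sloshing is enough.

**Theorem 3.** Consider a rigid vehicle with CoG at $x$. Let a $C^1$ time-invariant dynamic state feedback make the hover $x=0$, $R=I$ an equilibrium with Hurwitz linearization. Fix any $\eta_0>0$. There are $\omega>0$ and $\eta\in\{\eta_0,-\eta_0\}$ with the following property.

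Let a part $\varepsilon$ of the vehicle's mass, at body position $\eta\mathbf e_3$, slide along the first body axis on a spring of natural frequency $\omega$. For all sufficiently small $\varepsilon>0$, the hover is exponentially unstable. It remains so if the spring is damped sufficiently lightly.

With the slider at rest, this vehicle has exactly the mass, inertia and CoG for which the controller was designed.

*Proof.* Let $\vartheta=n_1$, and let $\gamma$ be the displacement of the slider. By (1) and (2), the linearized airframe moves like the rigid vehicle under a force $F\mathbf e_1$ and a torque $N\mathbf e_2$, where

$$F=-\varepsilon\ddot\gamma,\qquad N=\varepsilon(g\gamma-\eta\ddot\gamma).$$

The horizontal and slider equations are

$$M\ddot x_1=Mg\vartheta+F,\qquad\ddot\gamma+\omega^2\gamma=g\vartheta-\ddot x_1-\eta\ddot\vartheta.\tag{25}$$

Write $\vartheta=G_1F+G_2N$ for the rigid closed loop. The functions $G_1$ and $G_2$ are rational, stable and strictly proper. The steady state of the first equation in (25) gives

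$$G_1(0)=-1/(Mg),\qquad G_2(0)=0.\tag{26}$$

Substitution in the second equation gives the characteristic equation

$$s^2+\omega^2+\varepsilon s^2\left[-1/M-\eta s^2G_1+\eta(g-\eta s^2)G_2\right]=0.$$

By the implicit function theorem, the root near $i\omega$ has real part

$$\frac{\varepsilon\omega}{2}\operatorname{Im}\left[\eta(\omega^2G_1+gG_2)+\eta^2\omega^2G_2\right](i\omega)+O(\varepsilon^2).\tag{27}$$

Suppose that the leading coefficient is nonpositive for all $\omega>0$ and both signs of $\eta$. Adding the two inequalities gives $\operatorname{Im}G_2(i\omega)\le0$. For any stable, strictly proper real rational $G$, Cauchy's formula gives

$$G(0)=-\frac2\pi\int_0^\infty\operatorname{Im}G(i\omega)\,\frac{d\omega}{\omega}.$$

Since $G_2(0)=0$, it follows that $\operatorname{Im}G_2(i\omega)\equiv0$. The two inequalities then force $\operatorname{Im}G_1(i\omega)\equiv0$. Hence $G_1(0)=0$, which contradicts (26).

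Thus (27) is positive for some $\omega$ and $\eta$, and all small $\varepsilon$. Continuity of eigenvalues gives the statement on damping. ∎

## VI. EXAMPLES

The following examples are analytical. No simulation is used.

**Rigid loads.** If the CoG is at $x$, as in [1], then $r=0$. In steady horizontal wind, Theorem 1(b) gives exact asymptotic position tracking for the underactuated vehicle. The inertia matrix may be unknown and non-diagonal.

**Damped loads.** Let the load have finitely many internal coordinates $\gamma$, with $r=Rr_b(\gamma)$. Assume smooth Lagrangian dynamics with positive definite kinetic energy and positive definite viscous damping. Assume that the potential $U$ has compact sublevel sets, and that $U-Mg\,r_{b,3}$ has finitely many critical points.

**Corollary 1.** Let such a load satisfy Assumption 1. If there are no disturbances and the reference in Assumption 2 is eventually constant, then the load comes to rest and $x-x_d\to0$, from every initial state.

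*Proof.* By Theorem 1(c), the energy and inputs are bounded, and hence so are the accelerations. Boundedness of $\mathcal D$ gives $\dot\gamma\in L^2$. Boundedness of $A$ and Lemma 1 give $\Omega\in L^1$. Barbalat's lemma shows that $\dot\gamma,\Omega\to0$. Also $f\to Mg$.

Integrating Lagrange's equation for $\gamma$ over unit time windows now gives $\nabla(U-Mg\,r_{b,3})\to0$. The limit set of $\gamma$ is connected and consists of critical points, so it is one point. Since $R$ converges, so does $r$, and Theorem 1(b) applies. ∎

The corollary covers the lightly damped slider of Theorem 3, with its spring hardened near the ends of a finite rail. Thus every load used there is delivered by the present controller, provided it meets the mass and size bounds.

**Resonant loads.** The settling hypothesis in Theorem 1(c) cannot be dropped. Center the vehicle at $x$, and mount a balanced flywheel there about the thrust axis, on a torsion spring of unit frequency. Take $x_d=0$, $\psi_d=\sin t$ and no disturbances. The spin $b$ and twist $\alpha$ satisfy

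$$\dot b=-\alpha,\qquad\dot\alpha=b-n\cdot\Omega .$$

Consider any motion with $n\to\mathbf e_3$ and $\Omega-\dot\psi_d\mathbf e_3\in L^1$, such as that of Theorem 1. Variation of constants gives $|b+i\alpha|=t/2+o(t)$. Hence $E$ grows at least like $t^2$. The averages of $H$ over unit windows oscillate with amplitude of order $t$, so $\tau=\dot H$ is unbounded.

## VII. CONCLUSION

Under Assumptions 1–3, one controller flies a multi-rotor with every passive payload of bounded mass and size, however it is mounted. It estimates the mass and the motion of the CoG, and needs no inertia estimate. For settling maneuvers in steady horizontal wind, its torque is bounded uniformly over all payloads with given bounds on the initial data. No controller can hold hover for all these payloads with a bounded torque rate. A RISE-type guarantee of smooth torque therefore requires more knowledge of the load than passivity.

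The positive result assumes exact measurements and ideal actuators, and its constants have not been optimized. It proves boundedness and convergence, but not Lyapunov stability. The gain law (10) would need a dead zone in the presence of sensor noise, and that modification has not been analyzed here.
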